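# Market equilibria for separable utilities and arbitrary economies of scale under monopolistic competition

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain, Vazirani and Ye (2005) used differential pricing to compute equilibria in Fisher's model with homothetic utilities and economies of scale in the number of consumers. Their production sets are convex, which excludes economies of scale in the quantity produced. We treat these in the standard model of monopolistic competition, where a continuum of small firms enter freely, set prices and maximize profit.

1. Suppose that utilities are concave and additively separable across firms, that differential pricing is allowed, and that the market is connected. For arbitrary compact production sets that use primary factors, equilibria exist and are the solutions of a convex program. Incomes may be endogenous, provided each firm draws its factors from one region and buyers own shares of regions. For piecewise linear utilities and costs with decreasing marginals, we compute an equilibrium in time polynomial in the input size and $\log(1/\epsilon)$. The only error is a factor $1\pm\epsilon$ in the budgets.

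2. The problem is PPAD-hard if each firm must post a single price. It is also PPAD-hard if utilities are homothetic rather than separable. So these two classes of utilities exchange the roles that they have under perfect competition.

## 1 Introduction

The convex program of Eisenberg and Gale [8] computes equilibria of linear Fisher markets. Jain, Vazirani and Ye [13] extended it to homothetic, quasi-concave utilities and convex production. They also introduced the *trading cone*, which lets a good become cheaper to provide as more buyers share it, provided buyers can be charged different prices. This was a partial answer to an older problem, that of equilibrium when a good becomes cheaper as more of it is made.

That problem requires some change in the model, because a price-taking firm whose average cost keeps falling has no optimal positive output. The usual remedy in economics is monopolistic competition [7, 15, 17, 21, 23]. Each firm makes its own variety and sets its own prices. It is small relative to the market, and firms enter until profits vanish.

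We show that, with differential pricing and separable utilities, this model has a trading cone hidden in it. The coordinates of the cone measure the revenue that can be drawn from each buyer. Neither the shape of the utilities nor the non-convexity of production affects its convexity. This yields a convex program and existence (Theorem 4.1), a uniqueness theorem (Theorem 4.2), and a polynomial time reduction from equilibrium to the profit maximization problem of one firm (Theorem 5.1). We then show that neither differential pricing nor separability can simply be dropped. For Fisher's model the picture is as follows.

| Firms | Homothetic utilities | Separable utilities |
|---|---|---|
| Take prices; convex production | convex program [13] | PPAD-hard [4, 22] |
| Set differential prices; economies of scale | PPAD-hard (Theorem 6.2) | convex program (Theorem 4.1) |

With one price per firm, the last entry also becomes PPAD-hard, even if the only cost is a setup cost (Theorem 6.1).

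Two earlier ideas enter the positive results. Spence [21] observed that monopolistic competition can maximize a distorted surplus. Dhingra and Morrow [6] showed that, for identical consumers with separable utility $u$, it maximizes the aggregate of $xu'(x)$. We use one such aggregate for each buyer. The second idea is the passage to logarithms of prices, due to Nenakov and Primak [18] and Jain [11], which Jain and Varadarajan [12] applied to markets with convex production.

Goel and Vazirani [9] showed earlier that perfect price discrimination makes a Fisher market with non-homothetic utilities tractable. Their production is convex, as is the joint production of [24]. For non-convex production, Papadimitriou and Wilkens [20] proved that efficient allocations are hard to find. We know of no earlier polynomial time algorithm for equilibrium with heterogeneous non-homothetic buyers, endogenous incomes and profit-maximizing firms with increasing returns.

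Our firms do not buy from one another, and our equilibria, like those of [7], need not be Pareto optimal. Theorem 4.3 bounds the error made by replacing the continuum with finitely many firms.

## 2 The model

There are finite sets $N$ of buyers, $F$ of factors and $J$ of firm types. Each factor and each type belongs to one *region*, and $F_k$ is the set of factors of region $k$. There is one unit of each factor. Buyer $i$ owns the fraction $\omega_{ik}$ of every factor in $F_k$, where $\sum_i\omega_{ik}=1$. At factor prices $w\ge0$ her income is $\sum_k\omega_{ik}w(F_k)$, where $w(F_k)=\sum_{f\in F_k}w_f$.

With one region this is Fisher's model. With one factor per region, endowments are arbitrary.

Type $j$ has a nonempty compact production set $P_j\subset\mathbf R_+^N\times\mathbf R_+^F$. A *plan* $a=(j,x,z)$, with $(x,z)\in P_j$, delivers $x_i$ units of the firm's variety to buyer $i$ and uses the factor vector $z$. We require $z$ to be nonzero and supported on the region of $j$. **No convexity is assumed.**

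Production is described by a finite list of plans, where plan $a$ is used by a mass $\mu_a>0$ of firms. The list is *feasible* if $\sum_a\mu_az(a)\le\mathbf 1$. The utility of buyer $i$ is
$$\sum_{a=(j,x,z)}\mu_a\,u_{ij}(x_i),$$
where each $u_{ij}:\mathbf R_+\to\mathbf R_+$ is continuous, concave and nondecreasing, with $u_{ij}(0)=0$.

Let $\beta_i>0$ be the reciprocal of the multiplier of buyer $i$'s budget constraint. We call it her *rate*. A small firm takes rates and factor prices as given. An *offer* is a plan together with prices $p\in[0,\infty]^N$, where an infinite price is a refusal to sell. The offer is *acceptable* if, for every $i$,
$$x_i\ \text{ maximizes }\ \beta_iu_{ij}(\xi)-p_i\xi\ \text{ over }\ \xi\ge0. \tag{2.1}$$
Its profit is $p\cdot x-w\cdot z$.

An *equilibrium* consists of rates $\beta>0$, factor prices $w\ge0$ and a finite list of acceptable offers with masses, such that:

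1. Each buyer spends exactly her income.
2. Each offer in the list has profit zero, and no acceptable offer has positive profit.
3. The list is feasible, and every factor with a positive price is fully used.

Summing (2.1) over firms shows that each buyer gets a best bundle among those she can afford. Condition 2 says that firms maximize profit globally and that entry is free. Limited entry is a special case: give a type a factor of its own, of which each firm needs one unit. The price of that factor is then the firm's profit.

An *$\epsilon$-equilibrium* relaxes only condition 1. Each buyer spends between $1-\epsilon$ and $1+\epsilon$ times her income.

Write $u'$ for the left derivative. Draw an arc from buyer $i$ to region $k$ if some plan $(j,x,z)$ of that region has $x_i>0$ and $u_{ij}'(x_i)>0$. Draw an arc from $k$ to $i$ if $\omega_{ik}>0$. The market is *connected* if this graph is strongly connected. In Fisher's model this says only that every buyer has money and wants something that can be made.

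## 3 Obtaining a trading cone from non-convex production sets

The *revenue vector* $r(a)$ of a plan $a=(j,x,z)$ is given by
$$r_i(a)=x_i\,u_{ij}'(x_i),$$
with $r_i(a)=0$ if $x_i=0$. The revenue vector of a list is $\sum_a\mu_ar(a)$. Our trading cone is the convex cone generated by the pairs $(r(a),z(a))$.

We work with its sections. Let $V_k$ be the set of $v\in\mathbf R_+^N$ that are dominated by the revenue vector of some feasible list of plans of region $k$. Put $V=\sum_kV_k$. For $\beta\ge0$ define
$$g_k(\beta)=\max_{v\in V_k}\beta\cdot v,\qquad g(\beta)=\sum_kg_k(\beta),\qquad E_i(\beta)=\sum_k\omega_{ik}g_k(\beta).$$
For $\beta>0$ put $d_i(\beta)=E_i(\beta)/\beta_i$. Note that
$$\beta\cdot d(\beta)=g(\beta)=\max_{v\in V}\beta\cdot v. \tag{3.1}$$

**THEOREM 3.1.** *A vector $\beta>0$ gives the rates of an equilibrium if and only if $d(\beta)\in V$. More precisely:*

*(a) Every feasible list whose revenue vector is at least $d(\beta)$ can be priced so as to form an equilibrium with rates $\beta$.*

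*(b) In every equilibrium with rates $\beta$ the revenue vector is $d(\beta)$. Its part $v^k$ coming from region $k$ satisfies $\beta\cdot v^k=w(F_k)=g_k(\beta)$.*

**LEMMA 3.1.** *The largest revenue of an acceptable offer with plan $a$ is $\beta\cdot r(a)$. Each $r_i$ is bounded and upper semicontinuous on each $P_j$.*

*Proof.* For $x_i>0$, condition (2.1) says that $p_i/\beta_i$ is a supergradient of $u_{ij}$ at $x_i$. The largest supergradient is the left derivative. For $x_i=0$ take $p_i=\infty$.

The left derivative is nonincreasing and left continuous, hence upper semicontinuous on $(0,\infty)$. Concavity gives $0\le\xi u_{ij}'(\xi)\le u_{ij}(\xi)$, which yields boundedness and continuity at zero. ∎

**LEMMA 3.2.** *Each $V_k$ is convex and compact. For $\beta\ge0$,*
$$g_k(\beta)=\min\{w(F_k):\ w\ge0,\ \beta\cdot r(a)\le w\cdot z(a)\text{ for all plans }a\text{ of region }k\}. \tag{3.2}$$

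*Proof.* Mixing two lists shows convexity. By Carathéodory's theorem for cones, any list can be replaced by at most $|N|+|F|$ of its plans without changing its revenue vector or its use of factors. Since $\|z\|_1$ is bounded away from zero on each $P_j$, feasible masses are bounded. A sequence of such short feasible lists therefore has a convergent subsequence. Lemma 3.1 then shows that $V_k$ is bounded and closed.

Any $w$ allowed in (3.2) satisfies $\sum_a\mu_a\beta\cdot r(a)\le w(F_k)$ for every feasible list of region $k$. Hence $g_k(\beta)\le w(F_k)$.

For the converse, let $h(s)$ be the supremum of $\sum_a\mu_a\beta\cdot r(a)$ when region $k$ has factor supplies $s\in\mathbf R_+^{F_k}$. This function is finite, concave, nondecreasing and homogeneous of degree one. A supergradient $w$ at $\mathbf 1$ is thus nonnegative, and satisfies $w\cdot\mathbf 1=g_k(\beta)$ and $w\cdot s\ge h(s)$ for all $s$. Taking $s=z(a)$ shows that $w$ is allowed in (3.2). ∎

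*Proof of Theorem 3.1.* For (a), choose $w$ to attain (3.2) in every region, and give each plan its highest acceptable prices. By Lemma 3.1 no acceptable offer has positive profit. Moreover,
$$g(\beta)=\beta\cdot d(\beta)\le\sum_a\mu_a\,\beta\cdot r(a)\le\sum_a\mu_a\,w\cdot z(a)\le w(F)=g(\beta).$$
All three inequalities are therefore tight. The first shows that buyer $i$ spends $\beta_id_i(\beta)=E_i(\beta)$, which is her income. The second gives condition 2, and the third gives condition 3.

For (b), condition 2 and Lemma 3.1 show that $w$ is allowed in (3.2). They also show that every offer in the list collects $\beta_ir_i(a)$ from each buyer $i$. By conditions 2 and 3,
$$\beta\cdot v^k=w(F_k)\ge g_k(\beta)\ge\beta\cdot v^k.$$
So the income of buyer $i$ is $E_i(\beta)$, and condition 1 reads $\sum_kv^k=d(\beta)$. ∎

**Remark:** Separability is used in Lemma 3.1. It makes the revenue of a fixed plan linear in one number per buyer.

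## 4 A convex program for the equilibria

Assume that the market is connected, and let $\mathbf 1_i$ be the $i$-th unit vector. Then $g(\mathbf 1_i)>0$ for every $i$, so the set $V^\circ=\{\alpha\ge0:g(\alpha)\le1\}$ is compact. Define
$$\Phi(\beta)=\max_{\alpha\in V^\circ}\ \alpha\cdot d(\beta).$$
Since $V$ is compact, convex and closed downwards in $\mathbf R_+^N$, we have $d(\beta)\in V$ if and only if $\Phi(\beta)\le1$. Our program is
$$\text{minimize}\quad\log\Phi(e^y)\qquad\text{over }y\in\mathbf R^N, \tag{4.1}$$
where the exponential is taken in each coordinate.

**THEOREM 4.1.** *In a connected market, program (4.1) is convex and attains the optimal value $0$. Its optimal solutions are exactly the logarithms of the equilibrium rates. In particular, an equilibrium exists.*

Choose $B\ge2$ such that every nonzero $\omega_{ik}$ and $g_k(\mathbf 1_i)$ is at least $1/B$, and every $g(\mathbf 1_i)$ is at most $B$. Put $H=(2B^3)^{|N|}$.

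**LEMMA 4.1.** *If $\Phi(\beta)\le2$, then $\beta_h\le H\beta_i$ for all buyers $h,i$.*

*Proof.* Taking $\alpha=\mathbf 1_i/B$ gives $d_i(\beta)\le2B$. If the graph has arcs $h\to k\to i$, then
$$\beta_h/B^2\le\omega_{ik}g_k(\beta)\le\beta_id_i(\beta)\le2B\beta_i.$$
Multiply these bounds along a path from $h$ to $i$. ∎

*Proof of Theorem 4.1.* Expanding the definitions gives
$$\Phi(e^y)=\max_{\alpha\in V^\circ,\ v^k\in V_k}\ \sum_{i,k,h}\alpha_i\,\omega_{ik}\,v^k_h\,e^{y_h-y_i}.$$
The logarithm of each nonzero sum on the right is convex in $y$ and 2-Lipschitz in the maximum norm. Hence $\log\Phi(e^y)$ has both properties.

By (3.1), the choice $\alpha=\beta/g(\beta)$ shows that $\Phi\ge1$.

The function $\alpha\cdot d(e^y)$ is continuous, convex in $y$ and linear in $\alpha$, and $V^\circ$ is compact and convex. Sion's minimax theorem gives
$$\inf_{\beta>0}\Phi(\beta)=\max_{\alpha\in V^\circ}\ \inf_{\beta>0}\ \alpha\cdot d(\beta).$$
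Given $\alpha$, take $\beta=\alpha+\eta\mathbf 1$ with $\eta>0$. Then
$$\alpha\cdot d(\beta)\le\beta\cdot d(\beta)=g(\beta)\le1+\eta g(\mathbf 1).$$
Letting $\eta\to0$ shows that $\inf\Phi=1$.

Scaling $\beta$ does not change $\Phi$. By Lemma 4.1 the infimum is therefore attained in $[1,H]^N$. Finally, $\Phi(\beta)=1$ if and only if $d(\beta)\in V$, and Theorem 3.1 applies. ∎

The *trade graph* of an equilibrium is the undirected graph that joins each buyer to the regions she owns shares in and to the regions whose firms she pays.

**THEOREM 4.2.** *In a connected market, all equilibria have the same revenue vector. If some equilibrium has a connected trade graph, then rates and regional incomes are unique up to one common factor. This always holds in Fisher's model.*

*Proof.* Let $\beta,\beta'$ be equilibrium rates, and put $\gamma_i=\sqrt{\beta_i\beta_i'}$. The Cauchy–Schwarz inequality gives
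$$g_k(\gamma)\le\sqrt{g_k(\beta)g_k(\beta')},\qquad \sum_k\omega_{ik}\sqrt{g_k(\beta)g_k(\beta')}\le\sqrt{E_i(\beta)E_i(\beta')}. \tag{4.2}$$
Therefore
$$d_i(\gamma)\le\sqrt{d_i(\beta)d_i(\beta')}\le\tfrac12\big(d_i(\beta)+d_i(\beta')\big).$$
The vector on the right lies in $V$. By (3.1), its product with $\gamma$ is at most $\gamma\cdot d(\gamma)$. So all these inequalities are tight, including those of (4.2), since every region has an owner. In particular $d(\beta)=d(\beta')=d(\gamma)$.

By Theorem 3.1(a), the list of the first equilibrium also gives equilibria with rates $\beta'$ and $\gamma$. By Theorem 3.1(b), its vector $v^k$ attains $g_k$ at each of $\beta,\beta',\gamma$. Equality in the first part of (4.2) now forces
$$\beta_i'/\beta_i=g_k(\beta')/g_k(\beta)\qquad\text{whenever }v_i^k>0.$$
Equality in the second part forces
$$g_k(\beta')/g_k(\beta)=E_i(\beta')/E_i(\beta)=\beta_i'/\beta_i\qquad\text{whenever }\omega_{ik}>0.$$
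These ratios are thus constant on each component of the trade graph. ∎

**Remark:** In Fisher's model, with budgets $e_i$ summing to one, the equilibrium revenue vector $d$ satisfies $\sum_ie_iv_i/d_i=\beta\cdot v/g(\beta)\le1$ for all $v\in V$. So $d$ maximizes $\sum_ie_i\log v_i$ over $V$. This is the trading cone program of [13], with revenue in the place of utility.

**Remark:** Suppose $u_{ij}(\xi)=a_{ij}\xi^{\rho_i}$, where $\rho_i\in(0,1]$ may vary among buyers. Then $v_i$ is $\rho_i$ times the utility of buyer $i$. Any list that a coalition $S$ can run on its own factors has $\sum_{i\in S}\beta_iv_i\le\sum_{i\in S}E_i=\sum_{i\in S}\beta_id_i$. In this case the equilibrium is Pareto optimal and lies in the core.

We next replace the continuum by indivisible firms that account for their own effect on prices, in the spirit of [19]. Let the utilities be differentiable on $(0,\infty)$. Suppose finitely many firms choose plans, with total revenue vector $\hat v>0$. A buyer with income $E_i$ demands exactly what is delivered to her when her rate is $E_i/\hat v_i$. The *Cournot revenue* of a firm with plan $a$ is thus $\sum_iE_ir_i(a)/\hat v_i$.

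**THEOREM 4.3.** *Fix the incomes, factor prices and revenue vector $d$ of an equilibrium of a connected market with differentiable utilities. Let $s=|N|+|F|$. Suppose that $r(a)\le\delta d$ for every plan, where $(s+1)\delta<1$. Then there is a feasible list with integer masses such that:*

- *the Cournot revenue of every firm covers its cost;*
- *no incumbent or entrant can, by a choice of plan, earn more than $1/(1-(s+1)\delta)$ times the cost of that plan;*
- *idle factors account for at most a fraction $s\delta$ of the total value of factors.*

*Proof.* Reduce the equilibrium list to at most $s$ plans, as in Lemma 3.2, and round its masses down. Then $(1-s\delta)d\le\hat v\le d$. Each firm earns at least $\beta\cdot r(a)$, which is its cost.

After one firm enters or changes its plan to $a'$, the total revenue vector is at least $(1-(s+1)\delta)d$. The second claim follows from $\beta\cdot r(a')\le w\cdot z(a')$.

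The idle factors are worth $\beta\cdot(d-\hat v)\le s\delta\,g(\beta)$. ∎

Multiplying all factor supplies by $S$ multiplies $d$ by $S$. So $\delta$ is inversely proportional to the size of the market.

## 5 The algorithm and submodular economies of scale

A *profit oracle* takes rational $\beta,w\ge0$ and returns a plan that maximizes $\beta\cdot r(a)-w\cdot z(a)$.

**THEOREM 5.1.** *Consider a connected market with finitely many plans, possibly exponentially many. Suppose that the shares $\omega_{ik}$ and all coordinates of $x(a),z(a),r(a)$ are rationals of at most $L$ bits. Given a profit oracle, an $\epsilon$-equilibrium can be found in time polynomial in $|N|,|F|,|J|,L$ and $\log(1/\epsilon)$.*

We use two standard facts from [10].

- A linear program whose constraints have polynomial encoding length and are given by a separation oracle can be solved exactly in polynomial time. An optimal dual solution of polynomial support can be found as well (Sections 6.4 and 6.5).
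- A convex Lipschitz function that can be evaluated to any precision in polynomial time can be minimized over a rational box, to within $\delta$, in time polynomial in the input size and $\log(1/\delta)$ (Section 4.3).

We first solve (4.1) approximately. One more linear program then makes conditions 2 and 3 exact. This second step is the Brøndsted–Rockafellar device for turning an approximate subgradient into an exact one at a nearby point.

*Proof.* Assume $\epsilon<1$. The profit oracle separates over the cone
$$D=\{(\beta,w)\ge0:\ \beta\cdot r(a)\le w\cdot z(a)\text{ for all }a\}.$$
For rational $\beta>0$, formula (3.2) lets us compute $d(\beta)$ exactly. We can then compute
$$\Phi(\beta)=\max\{\alpha\cdot d(\beta):(\alpha,w)\in D,\ w(F)\le1\}.$$

The total mass of a feasible list is at most $|F|2^L$, so we may take $B=|F|2^{2L+1}$. Thus $\log H$ is polynomially bounded. Put
$$\kappa=\frac{\epsilon}{100\,|N|B^2H}.$$
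Minimize (4.1) over $[0,\lceil\ln H\rceil]^N$, and round $e^y$. This gives a rational $\beta\in[1,3H]^N$ with $\Phi(\beta)\le1+\kappa^2$. The vector $\bar d=d(\beta)/(1+\kappa^2)$ then lies in $V$.

Now solve the linear program
$$\text{minimize}\quad w(F)-\bar d\cdot\beta'+\kappa\|\beta'-\beta\|_1\qquad\text{subject to }(\beta',w)\in D. \tag{5.1}$$
By (3.1) and (3.2), the choice $\beta'=\beta$ achieves a value of at most $\kappa^2g(\beta)$. Every feasible point has $w(F)\ge g(\beta')\ge\bar d\cdot\beta'$. So at the optimum
$$\|\beta'-\beta\|_1\le\kappa g(\beta)\le3\kappa|N|BH\le0.03\,\epsilon .$$
In particular $\beta'>0$.

Let $\mu_a$ be the optimal multipliers of the plan constraints, and let $v=\sum_a\mu_ar(a)$. Dual feasibility and complementary slackness give three facts:

- $\mu_a>0$ only if $\beta'\cdot r(a)=w\cdot z(a)$;
- $\sum_a\mu_az(a)\le\mathbf 1$, with equality wherever $w_f>0$;
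- $\|v-\bar d\|_\infty\le\kappa$.

With rates $\beta'$ and the highest acceptable prices, conditions 2 and 3 hold exactly. As in Theorem 3.1(b), the income of buyer $i$ is $E_i(\beta')$. She spends $\beta_i'v_i$.

The ratios $\beta_i'/\beta_i$ lie within $0.03\epsilon$ of one. So does $E_i(\beta')/E_i(\beta)$, because $E_i$ is monotone and homogeneous. Since $d_i(\beta)\ge1/(3B^2H)$, the ratio $v_i/d_i(\beta)$ lies within $0.04\epsilon$ of one. As $\beta_id_i(\beta)=E_i(\beta)$, her spending is within a factor $1\pm\epsilon$ of her income. ∎

We now supply the oracle for a natural class of technologies. A nondecreasing, lower semicontinuous function $C$ on a box $[0,\bar x]\subset\mathbf R_+^N$ has *decreasing marginals* if
$$C(x+t\mathbf 1_i)-C(x)\ge C(x'+t\mathbf 1_i)-C(x')\qquad\text{for }x\le x',\ t\ge0,$$
whenever these points lie in the box. An example is
$$C(x)=c+f(\{i:x_i>0\})+\varphi\Big(\sum_i\tau_ix_i\Big),$$
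where $f$ is monotone and submodular, $\varphi$ is concave and nondecreasing, and $\tau\ge0$. The first term is a setup cost. The second gives economies of scale in the number of consumers, as in [13]. The third gives economies of scale in quantity.

**THEOREM 5.2.** *Consider a connected market with explicitly given rational shares and piecewise linear utilities. Let type $j$ deliver any $x$ in a rational box $[0,\bar x_j]$ using factors $z$ with $C_j(x)\le z\le C_j(\bar x_j)$. Suppose that $C_j(0)\ne0$, and that every coordinate of $C_j$ has decreasing marginals and can be evaluated exactly in polynomial time. Then an $\epsilon$-equilibrium can be found in time polynomial in the input size and $\log(1/\epsilon)$.*

*Proof.* Let $G_{ij}$ consist of $0$, $\bar x_{ji}$ and the breakpoints of $u_{ij}$ between them. For $w\ge0$, the cost $w\cdot C_j$ has decreasing marginals, and so is concave in each coordinate.

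Take consecutive points $b<b'$ of $G_{ij}$. On $(b,b']$, the revenue from buyer $i$ is linear in $x_i$. Its value at $b$ is at least its limit from the right. So, with the other coordinates fixed, profit on $[b,b']$ is maximized at an endpoint.

It follows that some plan with $x\in\prod_iG_{ij}$ and $z=C_j(x)$ maximizes profit. An $\epsilon$-equilibrium of the market restricted to these plans is therefore one of the original market. The restriction preserves connectivity.

On this product of chains, $w\cdot C_j$ is submodular and revenue is separable. Maximizing profit is thus submodular minimization over a lattice family, which takes polynomial time [10, Section 10.3]. Apply Theorem 5.1. ∎

**Remark:** Some restriction such as our regions is needed. Suppose a plan could use arbitrary factors while endowments were arbitrary too. Give each buyer linear utility for one type, which has a single plan and serves only her. This encodes a Leontief exchange economy, and such economies encode bimatrix games [5].

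### 5.1 An application to international trade

Let each country be a region with one factor, its labor, owned by one buyer. A firm in country $k$ pays a positive entry cost and then draws a productivity $\phi$ from a finite distribution. It next chooses the countries $i$ to serve, and bounded deliveries $x_i$ to them. Serving $i$ takes $f_{ki}+\tau_{ki}x_i/\phi$ units of labor. This is the model of Melitz [17], with the separable preferences of [15, 23] and arbitrary asymmetries among countries.

Regard a choice for every draw as one plan, and let $r$ and $z$ be expected values. Theorems 3.1, 4.1, 4.2 and 5.1 use plans only through the pairs $(r,z)$, the compactness of the set of plans, and Lemma 3.1. They therefore apply unchanged.

So a connected world has an equilibrium. If the trade graph of one equilibrium is connected, then relative wages are the same in all equilibria. For piecewise linear utilities, profit can be maximized separately for each draw and each destination, and Theorem 5.1 gives a polynomial time algorithm.

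The uniqueness theorems of [1, 2, 16] rest on constant trade elasticities. They cover features that we do not, such as intermediate goods or external economies. In return, our result needs no functional form for the utilities $u_{ij}$ or for the distribution of productivity, and markups may vary with the firm and the destination.

## 6 Hardness without differential pricing or separability

The markets of this section have one factor. Its price must be positive, since otherwise some offer would be profitable. We choose units so that this price is one, and state costs and incomes in money. Both reductions start from the following problem.

Let $A$ be an $n\times n$ matrix with entries in $[2/3,1]$ and unit diagonal. An *$\eta$-solution* is a vector $y\ge0$ such that
$$(Ay)_j\ge1-\eta\ \text{ for all }j,\qquad (Ay)_j\le1+\eta\ \text{ whenever }y_j>0.$$

**LEMMA 6.1.** *A $0$-solution always exists. Finding an $n^{-2}$-solution is PPAD-hard.*

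*Proof.* A suitable multiple of a symmetric Nash equilibrium of the game with cost matrix $A$ is a $0$-solution.

Chen, Deng and Teng [3] proved that it is PPAD-hard to find a $1/m$-approximate Nash equilibrium of an $m\times m$ game $(R,C)$ with payoffs in $[0,1]$. Put $n=2m$, and use the standard symmetrization
$$S=\begin{pmatrix}0&1+R\\(1+C)^T&0\end{pmatrix},\qquad A=1-S/6,$$
where $1$ denotes an all-ones matrix.

Let $y$ be an $\eta$-solution with $\eta\le1/240$. Its sum is at least $1/2$. Normalize it to a distribution. Every strategy in its support is then within $24\eta$ of a best response under $S$.

Strategies in the lighter block earn at least $1/2$. Those in the heavier block earn at most twice the mass of the lighter block. So both blocks have mass at least $1/4-12\eta\ge1/5$. Normalizing the blocks separately gives a $120\eta$-approximate equilibrium of $(R,C)$. For $\eta=n^{-2}$ and $m\ge30$, this error is at most $1/m$. ∎

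Below, $n\ge2$ and $\sigma_j=\sum_{i\ne j}A_{ij}\le n-1$. We write $m_j$ for the total mass of firms of type $j$.

Under *uniform pricing*, an offer must name the same price for all buyers. The rest of Section 2 is unchanged.

**THEOREM 6.1.** *Under uniform pricing, finding an $\epsilon$-equilibrium is PPAD-hard for inverse polynomial $\epsilon$. This holds for Fisher markets that have an exact equilibrium, separable concave utilities, and no costs other than setup costs.*

The construction uses a large buyer to fix every price at one. The other buyers then pass information from one type to another through their leftover money.

*Proof.* Put $Q=6n^2$. There are types $0,\dots,n$, and each can deliver any vector in $[0,Q]^N$. Type $0$ has setup cost $Q$. Type $j\ge1$ has setup cost $Q+\sigma_j+1$.

Buyer $0$ has income $5n^2Q$. Her utility is $\xi$ for type $0$ and $\min(\xi,Q)$ for every other type.

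For each ordered pair $k\ne j$ in $\{1,\dots,n\}$ there is a *small buyer* $(k,j)$ with income $a=A_{jk}$. Her utilities are
$$a\log\Big(1+\frac{\min(\xi,a)}{a}\Big)\ \text{ for type }k,\qquad a\log\Big(1+\frac{\min(\xi,2na)}{2a}\Big)\ \text{ for type }j,$$
and zero otherwise. Write $[t]_0^c$ for $t$ truncated to $[0,c]$. At rate $\beta$ and price $p>0$, her demands from one firm of these two types are $a[\beta/p-1]_0^1$ and $a[\beta/p-2]_0^{2n}$.

Consider an $\epsilon$-equilibrium with $\epsilon=1/(2n^3)$.

*The rate of buyer $0$ is one.* Type $0$ cannot make a profit, so $\beta_0\le1$. A firm of type $j\ge1$ therefore gets at most $Q$ from buyer $0$, and needs at least $1$ from the small buyers. They spend at most $2n^2$ in total, so these firms have mass at most $2n^2$. Buyer $0$ spends at most $2n^2Q$ on them. She must spend the rest on type $0$, and zero profit for that type gives $\beta_0=1$.

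*All prices are one.* Put $s_{kj}=[\beta_{(k,j)}-1]_0^1$ and $t_{kj}=[\beta_{(k,j)}-2]_0^{2n}$. A firm of type $j\ge1$ cannot make a profit at price one, so
$$\sum_{l\ne j}A_{lj}s_{jl}+\sum_{k\ne j}A_{jk}t_{kj}\le\sigma_j+1. \tag{6.1}$$
Hence $t_{kj}\le3n/2$, and every small buyer has rate at most $2+3n/2\le5n/2$.

At a price above one the firm loses buyer $0$. Fewer than $2n$ small buyers want its variety, and each pays at most her rate. Its revenue is then below $Q$.

At prices $p\le1$ it can collect $Qp$ from buyer $0$. As $p$ rises, the payment of each small buyer falls at a rate of at most $2$. Since $Q>4n$, its best revenue increases strictly with $p$.

So every operating firm charges one, and (6.1) is tight whenever $m_j>0$.

*The masses encode a solution.* The budget of buyer $(k,j)$ gives
$$m_ks_{kj}+m_jt_{kj}=b\qquad\text{for some }b\in[1-\epsilon,1+\epsilon].$$
Since $t_{kj}>0$ implies $s_{kj}=1$, we have $m_ks_{kj}=\min(m_k,b)$ and $m_jt_{kj}=(b-m_k)_+$.

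Put $y_k=(1-m_k)_+$. Multiplying (6.1) by $m_j$ gives an equality, from which
$$\Big|\,\sigma_j\min(m_j,1)+\sum_{k\ne j}A_{jk}y_k-(\sigma_j+1)m_j\Big|\le2n\epsilon=n^{-2}.$$
If $m_j\le1$, this says $|(Ay)_j-1|\le n^{-2}$. If $m_j>1$, then $y_j=0$ and $(Ay)_j\ge1-n^{-2}$. Thus $y$ is an $n^{-2}$-solution.

*An equilibrium exists.* Take a $0$-solution $y$. Set $m_j=1-y_j$ if $y_j>0$, and $m_j=(\sigma_j+(Ay)_j)/(\sigma_j+1)\ge1$ otherwise. Define
$$s_{kj}=1/\max(1,m_k),\qquad t_{kj}=y_k/m_j,\qquad\beta_{(k,j)}=1+s_{kj}+t_{kj},$$
with $t_{kj}=0$ when $y_k=0$. Since $m_j\ge\min(1,A_{jk}y_k)$ and $y_k\le1$, these numbers are well defined and $t_{kj}\le3/2$.

At price one, each small buyer spends exactly her income. Inequality (6.1) is tight when $m_j>0$. When $m_j=0$ it holds because every other $y_k$ is zero. Put $\beta_0=1$, and let buyer $0$ spend her remaining money on type $0$. By the price comparison above, no offer is profitable. The factor market clears because total cost equals total spending. ∎

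**Remark:** With differential pricing these same markets are easy. Deliveries are free, so each type has one plan that maximizes every $r_i$ at once, and Theorem 5.1 applies.

We now restore differential pricing and make the utilities homothetic. The standard way to do so for a continuum of varieties is due to Kimball [14]. It parallels the transformation in Section 3 of [13]: keep one indifference surface of a separable utility, and obtain the others by scaling it. The utility of buyer $i$ becomes
$$\sup\Big\{U>0:\ \sum_{a=(j,x,z)}\mu_a\,u_{ij}(x_i/U)\ge1\Big\}, \tag{6.2}$$
or zero if the set is empty. This function of her bundle is monotone, quasi-concave and homogeneous of degree one.

A small firm now takes two numbers $\beta_i,U_i>0$ as given for each buyer. In (2.1), the function $u_{ij}(\xi)$ is replaced by $U_iu_{ij}(\xi/U_i)$. Both exact and approximate equilibria must also satisfy
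$$\sum_{a=(j,x,z)}\mu_a\,u_{ij}(x_i/U_i)=1. \tag{6.3}$$
These conditions make her bundle a cheapest one of utility at least $U_i$. By homogeneity it is optimal for the money she spends.

**THEOREM 6.2.** *With differential pricing and the homothetic utilities (6.2), finding an $\epsilon$-equilibrium is PPAD-hard for inverse polynomial $\epsilon$. This holds for Fisher markets that have an exact equilibrium, piecewise linear $u_{ij}$, and costs consisting of a setup cost plus linear delivery costs.*

*Proof.* There are buyers $0,\dots,n$ and types $0,\dots,n$. Buyer $0$ has income $2n$, and the others have income $1$. Let $u_{ij}(\xi)=\min(\xi,\hat A_{ij})$, where for $i,j\ge1$
$$\hat A_{ij}=A_{ij},\qquad\hat A_{i0}=1,\qquad\hat A_{0j}=0,\qquad\hat A_{00}=2.$$
Deliveries lie in $[0,8n]^N$. Type $0$ has cost $2n+\sum_ix_i$. Type $j\ge1$ has cost $\sigma_j+\frac12+x_j$.

Consider an $\epsilon$-equilibrium with $\epsilon=1/(2n)$. Each operating firm maximizes profit separately for each buyer. When $\hat A_{ij}>0$, it therefore sells at most $\hat A_{ij}U_i$ to buyer $i$, at price $\beta_i$. By (6.3), she spends $\beta_iU_i$.

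If $\beta_i>1$, the price exceeds every unit cost. Also $\hat A_{ij}U_i\le8n$, so every firm sells her the full amount $\hat A_{ij}U_i$. Hence (6.3) gives
$$\sum_{j=0}^n\hat A_{ij}m_j\ge1,\qquad\text{with equality if }\beta_i>1. \tag{6.4}$$

Taking $i=0$ shows that type $0$ operates. Its revenue from buyers $1,\dots,n$ is at most $n(1+\epsilon)<2n$. It needs a positive margin from buyer $0$, so $\beta_0>1$ and $m_0=1/2$.

Suppose type $j\ge1$ operates. Its revenue from buyers other than $j$ is at most $\sigma_j(1+\epsilon)<\sigma_j+\frac12$. It needs a positive margin from buyer $j$, so $\beta_j>1$. Now (6.4) says that $y=2(m_1,\dots,m_n)$ is a $0$-solution.

It remains to construct an equilibrium from a $0$-solution $y$. Put $m_0=1/2$ and $m_j=y_j/2$. For $j\ge1$, let $\beta_j=2$ if $y_j>0$ and $\beta_j=1$ otherwise, and let $U_j=1/\beta_j$.

If $y_j>0$, all firms sell their full amounts to buyer $j$, and (6.3) holds.

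If $y_j=0$, the operating types other than $0$ deliver to her at no cost and sell their full amounts. They contribute $(Ay)_j/2$ to (6.3). This lies in $[1/2,3/4]$, because some row of $Ay$ equals one and so $\sum_ky_k\le3/2$. Type $0$ is indifferent about selling to her. Let each of its firms sell her $2-(Ay)_j\in[1/2,1]$, which gives (6.3).

The largest profit of type $j\ge1$ is $(1-1/\beta_j)-\frac12$. This is zero if $y_j>0$ and negative otherwise.

Finally, let $q$ be the size of the support of $y$. Choose $\beta_0>1$ with $q/2+4n(1-1/\beta_0)=2n$, and put $U_0=2n/\beta_0$. Each firm of type $0$ sells $2U_0$ to buyer $0$, and its largest profit is zero. All budgets are spent, so the factor market clears. ∎

If the same functions $u_{ij}$ are added up as in Section 2, these markets fall under Theorem 5.2. The hardness is created by making the utilities homothetic.
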